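\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newtheorem{definiti}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\clm}{\operatorname{clm}}
\newcommand{\cone}{\operatorname{cone}}

\title{The cost of computing and of estimating\\ the calmness modulus of linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of evaluating the calmness modulus of the argmin mapping of
a canonically perturbed linear program with $p$ variables, $m$ constraints and
rational data, for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. Up to
factors $p^{O(p)}$ and polynomials in the input length, enumeration gives the
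modulus in time $m^{p}$. We show that any fixed relative accuracy is attained
in time $m^{\lfloor p/2\rfloor}$, without the Slater condition or uniqueness of
the solution. Under the Strong Exponential Time Hypothesis, both exponents are
asymptotically optimal: exact computation is impossible in time
$m^{(1-\delta)p}$, and even estimation within a factor $2^{m}$ is impossible in
time $m^{(1/2-\delta)p}$. We also prove that, for the $\ell_\infty$ norm and
rows of bounded norm, it is NP-hard to distinguish programs whose solution is a
$15$-Lipschitz function of the right-hand side from programs whose calmness
modulus is at least $2^{p^{1-\varepsilon}}$. All the lower bounds hold under
the Slater condition and uniqueness.
\end{abstract}

\section{Introduction}

Let $T=\{1,\dots,m\}$ and $p\ge2$, fix $a_t\in\R^p$ for $t\in T$, and consider
\begin{equation}
\begin{array}{rll}
P(c,b): & \text{minimize} & c'x\\
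& \text{subject to} & a_t'x\le b_t,\quad t\in T,
\end{array}
\label{P}
\end{equation}
where the prime denotes transposition. The \emph{argmin mapping} $\cS$ assigns
to $(c,b)$ the set of optimal solutions of (\ref{P}), and
$\cS_c:=\cS(c,\cdot)$. The space $\R^p$ carries one of the norms $\ell_1$,
$\ell_2$, $\ell_\infty$, written $\|\cdot\|$, with distance $d$ and dual norm
$\|\cdot\|_*$. Parameters are measured by
$\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}$.

\begin{definiti}
Let $\bar x\in\cS(\bar c,\bar b)$. The \emph{calmness modulus}
$\clm\cS((\bar c,\bar b),\bar x)$ is the infimum of those $\kappa\ge0$ for
which
\[
d(x,\cS(\bar c,\bar b))\le\kappa\,\|(c,b)-(\bar c,\bar b)\|
\]
holds for all $(c,b)$ near $(\bar c,\bar b)$ and all $x\in\cS(c,b)$ near
$\bar x$. We abbreviate it to $\clm\cS$. The modulus $\clm\cS_{\bar c}$ is
defined in the same way, with $c=\bar c$ fixed.
\end{definiti}

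C\'anovas, Kruger, L\'opez, Parra and Th\'era \cite{CKLPT} set out to compute
this number, or else to estimate it, for a compact index set $T$. For finite
$T$ and a unique solution they expressed it as a maximum over the
Karush--Kuhn--Tucker (KKT) index sets. They also bounded it by the largest norm
of the inverse of an optimal basis, a constant which they call $C3$ and propose
as easy to compute. Formulae involving only the nominal data followed in
\cite{CHPT}, and without uniqueness in \cite{CHLP}. The global Lipschitz
(Hoffman) constant of $\cS_{\bar c}$ was determined in \cite{CCGP}. All these
expressions run over families of subsets of $T$ with up to $p$ elements. They
leave open whether such an enumeration is necessary, and whether an estimate is
cheaper than the exact value.

The hardness results that we know of concern other constants. Khachiyan
\cite{Kha} and Tun\c{c}el \cite{Tun} proved inapproximability for condition
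numbers defined through \emph{all} the bases of a matrix, as is the Lipschitz
constant of W.~Li \cite{Li}. An ill-conditioned basis, however, need not affect
the calmness modulus, even if it is optimal. Hlad\'{\i}k \cite{Hla} proved
NP-hardness for a sensitivity measure of the optimal value. X.~Li, Liu and You
\cite{LLY} proved APX-hardness for the Lipschitz constant of the solution of a
multi-parametric quadratic program.

The goal of this paper is to settle both questions, under standard complexity
hypotheses. The input is the rational data $(a_t)_{t\in T}$, $\bar b$,
$\bar c$, $\bar x$, of total binary length $L$. An \emph{estimate within a
factor $\Gamma$} is a number $\kappa$ with $\kappa\le\clm\cS\le\Gamma\kappa$.
For the Euclidean norm, outputs are represented by their squares. We prove the
following.

\begin{itemize}
\item Enumeration computes $\clm\cS$ in time $(2m)^pL^{O(1)}$. An estimate
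within a factor $1+\varepsilon$ can be found in time
$(p/\varepsilon)^{O(p)}m^{\lfloor p/2\rfloor}L^{O(1)}$.

\item Assume the Strong Exponential Time Hypothesis (SETH), and let
$0<\delta<1/2$. Then no algorithm computes $\clm\cS$ in time
$p^{O(p)}m^{(1-\delta)p}L^{O(1)}$, and none estimates it within a factor $2^m$
in time $p^{O(p)}m^{(1/2-\delta)p}L^{O(1)}$.

\item For the $\ell_\infty$ norm it is NP-hard to distinguish $C3\le15$ from
$\clm\cS\ge2^{p^{1-\varepsilon}}$, even if $\cS$ has the Aubin property and
$1\le\|a_t\|_1\le5$ for all $t$.
\end{itemize}

Thus, under SETH, estimating the modulus costs essentially the square root of
computing it, whether the admitted error is one percent or a factor $2^m$.

The paper is organized as follows. Section~2 collects the results that we quote
and writes the modulus in homogeneous form. Section~3 contains the algorithms.
Section~4 makes a linear program evaluate a piecewise linear circuit, and
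derives the NP-hardness theorem. Section~5 proves that the two exponents are
optimal. Section~6 gives two examples, and Section~7 discusses the scope of the
results.

\section{Preliminaries}

We write $\cone X$ for the convex cone generated by $X$, with
$\cone\emptyset=\{0\}$. For $D\subset T$, $A_D$ is the matrix with rows $a_t'$,
$t\in D$. Put
\begin{align*}
I&:=\{t\in T\mid a_t'\bar x=\bar b_t\},\\
\mathcal K&:=\{D\subset I\mid |D|\le p,\ -\bar c\in\cone\{a_t,\ t\in D\}\},\\
\mathcal T&:=\{D\in\mathcal K\mid |D|=p,\ A_D\text{ is nonsingular}\}.
\end{align*}
A \emph{multiplier} is a vector $\lambda\in\R^I_+$ with
$-\bar c=\sum_t\lambda_ta_t$. When $\mathcal T\neq\emptyset$, let
$C3:=\max_{D\in\mathcal T}\|A_D^{-1}\|$, with the operator norm from
$\|\cdot\|_\infty$ to $\|\cdot\|$.

The \emph{Slater condition} asks for a point that satisfies all the nominal
constraints strictly. The \emph{N\"urnberger condition} asks in addition that
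every $D\in\mathcal K$ have $p$ elements.

\begin{theo}\label{Th known}
Let $\bar x\in\cS(\bar c,\bar b)$.
\begin{enumerate}
\item[(i)] \emph{\cite[Theorem 7]{CKLPT}} $\clm\cS=\clm\cS_{\bar c}$.
\item[(ii)] \emph{\cite[Theorem 13]{CKLPT}} If $\bar x$ is the only solution,
then $\clm\cS\le C3$.
\item[(iii)] \emph{\cite{CKLP,CGP}} $\cS$ has the Aubin property at
$((\bar c,\bar b),\bar x)$ if and only if the N\"urnberger condition holds. In
that case its Lipschitz modulus is $C3$.
\end{enumerate}
\end{theo}

SETH \cite{IP} states that there is no $\delta>0$ such that, for every $r$,
satisfiability of $r$-CNF formulae in $n$ variables can be decided in time
$O(2^{(1-\delta)n})$.

A \emph{label cover} instance is a bipartite graph $(U,V,E)$ without isolated
vertices, together with maps $\pi_e:\Sigma_U\to\Sigma_V$, $e\in E$, between two
finite alphabets. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$
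sends the label of $u$ to that of $v$. The \emph{value} of the instance is the
largest fraction of edges satisfied by a labeling.

\begin{theo}\label{Th tools}
\begin{enumerate}
\item[(i)] \emph{\cite{ALMSS,Raz}} For each $s>0$ there are alphabets for which
it is NP-hard to distinguish label cover instances of value $1$ from those of
value at most $s$.
\item[(ii)] \emph{(Sparsification \cite{IPZ,IP})} For each $r$ and $\eta>0$
there is $f$ with the following property. In time $2^{\eta n}n^{O(1)}$, any
$r$-CNF formula in $n$ variables can be written as a disjunction of at most
$2^{\eta n}$ $r$-CNF formulae in the same variables, in each of which every
variable occurs in at most $f$ clauses.
\end{enumerate}
\end{theo}

The following function is a homogeneous version of the minimum of the functions
$f_D$ of \cite{CKLPT}:
\[
g(u):=\min_{D\in\mathcal K}\ \max\{0;\ a_t'u,\ t\in I;\ -a_t'u,\ t\in D\}.
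\]
By Carath\'eodory's theorem, for $\delta\ge0$ we have $g(u)\le\delta$ if and
only if
\begin{equation}
a_t'u\le\delta\ \ (t\in I)\quad\text{and}\quad
-\bar c\in\cone\{a_t\mid t\in I,\ a_t'u\ge-\delta\}.
\label{g}
\end{equation}
Since $g(u)$ is $0$ or one of the numbers $|a_t'u|$, it can be computed in
polynomial time by linear programming. The zero set of $g$ is the polyhedral
cone
\[
S_0:=\{u\mid a_t'u\le0\ (t\in I),\ \bar c'u\le0\}.
\]
The function $d(\cdot,S_0)$ is sublinear. It too can be computed in polynomial
time, by linear or convex quadratic programming.

The next lemma restates the formulae of \cite{CKLPT,CHLP} in the form that we
need.

\begin{lem}\label{Lem formula}
$\clm\cS=\sup\{d(u,S_0)\mid g(u)\le1\}$.
\end{lem}

\begin{proof}
By Theorem~\ref{Th known}(i) we may keep $c=\bar c$. The sets
$\cS(\bar c,\bar b)$ and $\bar x+S_0$ agree near $\bar x$, so
$d(\bar x+u,\cS(\bar c,\bar b))=d(u,S_0)$ for small $u$.

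Let $\bar x+u\in\cS(\bar c,b)$, with $u$ and $b-\bar b$ small. Only indices in
$I$ can be active, so the KKT conditions and (\ref{g}) give
$g(u)\le\|b-\bar b\|_\infty$. The functions $g$ and $d(\cdot,S_0)$ are
positively homogeneous and have the same zeros. This proves the inequality
$\le$.

Conversely, let $g(u)\le1$. Put $b_t:=\bar b_t+\theta\max\{a_t'u,-1\}$ for
$t\in I$, and $b_t:=\bar b_t$ otherwise. For small $\theta>0$, (\ref{g}) shows
that $\bar x+\theta u$ is a KKT point of $P(\bar c,b)$. Since
$\|b-\bar b\|_\infty\le\theta$, we get $\clm\cS\ge d(u,S_0)$.
\end{proof}

\section{Upper bounds on the cost}

In this section we assume only that $\bar x\in\cS(\bar c,\bar b)$. Let $W$ be
the linear span of $\{a_t,\ t\in I\}$ and let $q:=\dim W$. Both $g$ and
$d(\cdot,S_0)$ are invariant under translations by $W^\perp$, so the supremum
in Lemma~\ref{Lem formula} may be taken over $W$. If $q=0$ the modulus is zero,
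and we assume $q\ge1$ from now on.

\begin{prop}\label{Prop exact}
The supremum in Lemma~\ref{Lem formula} is attained, and it can be computed in
time $(2m)^pL^{O(1)}$.
\end{prop}

\begin{proof}
The set $\{u\in W\mid g(u)\le1\}$ is the union over $D\in\mathcal K$ of the
pointed polyhedra
\[
\{u\in W\mid a_t'u\le1\ (t\in I),\ a_t'u\ge-1\ (t\in D)\}.
\]
Their recession cones lie in $S_0$. Hence the sublinear function $d(\cdot,S_0)$
attains its maximum on each of them at a vertex. Every vertex solves in $W$ a
system of $q$ independent equations $a_t'u=\pm1$. It suffices to solve these at
most $(2m)^p$ systems, keep the solutions with $g(u)\le1$, and take the largest
value of $d(u,S_0)$.
\end{proof}

This procedure visits the vertices of an arrangement of hyperplanes. For an
estimate, the faces of a single convex cone are enough. Put
\[
C:=\{(u,\tau)\in W\times\R\mid \tau\ge0,\ a_t'u\le\tau\ (t\in I)\}.
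\]
This cone is pointed and has $(0,1)$ in its interior. The next lemma is the
standard bottom-vertex construction \cite{Cla}.

\begin{lem}\label{Lem cover}
In time $p^{O(p)}m^{\lfloor p/2\rfloor}L^{O(1)}$ one can list
$p^{O(p)}m^{\lfloor p/2\rfloor}$ cones that cover $C$, each generated by $q+1$
extreme rays of $C$.
\end{lem}

\begin{proof}
A bounded cross-section of $C$ is a $q$-polytope with at most $m+1$ facets.
Choose one of its vertices, cover recursively the facets that miss this vertex,
and join the resulting simplices to it. Each step takes polynomial time, by
linear programming. Distinct leaves of the recursion give distinct maximal
chains of faces, so it remains to count these chains.

The polar polytope has the same number of chains, and at most $m+1$ vertices.
Pulling its vertices produces a simplicial polytope whose boundary is
combinatorially a subdivision of the original one, so the number of chains does
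not decrease. By the upper bound theorem \cite{McM}, the simplicial polytope
has at most $2(m+1)^{\lfloor q/2\rfloor}$ facets. Each facet accounts for $q!$
chains.
\end{proof}

\begin{theo}\label{Th scheme}
For rational $0<\varepsilon\le1$, $\clm\cS$ can be estimated within a factor
$1+\varepsilon$ in time
$(p/\varepsilon)^{O(p)}m^{\lfloor p/2\rfloor}L^{O(1)}$.
\end{theo}

\begin{proof}
Write $\kappa:=\clm\cS$. Scale the generator $(v,\tau)$ of each extreme ray of
$C$ so that $g(v)\in\{0,1\}$. Since $(v,\tau)$ lies on the boundary of $C$, we
have $\tau=\max\{0;\ a_t'v,\ t\in I\}$. Therefore
\begin{equation}
0\le\tau\le g(v),\qquad d(v,S_0)\le\kappa\,g(v).
\label{rays}
\end{equation}

Let $K:=\lceil3(p+1)/\varepsilon\rceil$. For each cone of
Lemma~\ref{Lem cover}, with generators $(v_i,\tau_i)$, $0\le i\le q$, form all
the vectors
\[
w=\sum_{i=0}^qk_iv_i,\qquad k_i\in\{0,1,\dots,2K\}.
\]
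The algorithm returns the largest ratio $d(w,S_0)/g(w)$, where $0/0:=0$. Its
running time is as stated, and its output is at most $\kappa$ by
Lemma~\ref{Lem formula}.

To bound the output from below, assume $\kappa>0$. Take $u\in W$ with
$g(u)\le1$ and $d(u,S_0)=\kappa$, and take $D\in\mathcal K$ with $a_t'u\ge-1$
for $t\in D$. The point $(u,1)$ lies in one of the listed cones, say
$(u,1)=\sum_i\mu_i(v_i,\tau_i)$ with $\mu_i\ge0$. We claim that
\begin{equation}
g\Big(\sum_i\nu_iv_i\Big)\le2-\sum_i\nu_i\tau_i
\qquad\text{whenever }0\le\nu_i\le\mu_i\text{ for all }i.
\label{monotone}
\end{equation}
Indeed, let $(w,\tau):=\sum_i\nu_i(v_i,\tau_i)$. Both $(w,\tau)$ and
$(u-w,1-\tau)$ belong to $C$. Hence $a_t'w\le\tau\le1\le2-\tau$ for $t\in I$,
and $-a_t'w\le1-\tau-a_t'u\le2-\tau$ for $t\in D$. This proves the claim.

Applying (\ref{monotone}) to a single term gives $\mu_i\le2$ whenever
$g(v_i)=1$. For these indices put $\nu_i:=\lfloor K\mu_i\rfloor/K$, and for the
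others put $\nu_i:=0$. Let $w:=\sum_i\nu_iv_i$ and
$\theta:=(p+1)/K\le\varepsilon/3$. Then $Kw$ is one of the vectors examined.
From (\ref{rays}), (\ref{monotone}) and sublinearity we obtain
\[
g(w)\le1+\theta,\qquad
d(w,S_0)\ge\kappa-\sum_i(\mu_i-\nu_i)\,d(v_i,S_0)\ge(1-\theta)\kappa .
\]
So the output is at least $\kappa(1-\theta)/(1+\theta)\ge\kappa/(1+\varepsilon)$.
\end{proof}

\begin{rem}\label{Rem rays}
Let $\kappa_0$ be the largest value of $d(v,S_0)/g(v)$ over the extreme rays
$(v,\tau)$ of $C$. The bound $\mu_i\le2$ shows that
$\kappa_0\le\clm\cS\le2(p+1)\kappa_0$.
\end{rem}

\section{Linear programs that evaluate circuits}

A \emph{circuit} consists of gates $x_1,\dots,x_p$. Gate $j$ has a finite
nonempty family of rational linear forms $\ell_t(x_1,\dots,x_{j-1})$,
$t\in T_j$, where the sets $T_j$ are disjoint. An \emph{input} is a gate
designated as such, whose only form is zero. To \emph{evaluate} the circuit, we
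give real values to the inputs and set $x_j:=\max_{t\in T_j}\ell_t(x)$ at the
other gates. The \emph{amplitude} of the circuit is the maximum of
$\|x\|_\infty$ over all evaluations with inputs in $[-1,1]$. A
\emph{transversal} is a set consisting of one index from each $T_j$.

Let $R\ge1$ be an integer that bounds the $\ell_1$ norms of all the forms.
Given rational weights $\omega_j>0$, we associate with the circuit the program
\begin{equation}
\begin{array}{ll}
\text{minimize} & \bar c'x,\qquad \bar c_j:=(4R+1)^{p-j},\\
\text{subject to} & \omega_j(\ell_t(x)-x_j)\le b_t,\qquad t\in T_j,\ 1\le j\le p,
\end{array}
\label{circuit}
\end{equation}
with $\bar b=0$ and $\bar x=0$. Simulations of circuits and of piecewise linear
functions by linear programs are well known \cite{DLR,HGL}. Here we also need
to control all the optimal bases.

\begin{lem}\label{Lem circuit}
\begin{enumerate}
\item[(i)] Program (\ref{circuit}) satisfies the N\"urnberger condition, and
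$\mathcal T$ is the set of transversals.
\item[(ii)] For every $b$ it has a unique solution $x(b)$, given by
$x_j=\max_{t\in T_j}(\ell_t(x)-b_t/\omega_j)$. The mapping $x(\cdot)$ is
$C3$-Lipschitz on $\R^m$, and $\clm\cS=\max_{\|b\|_\infty\le1}\|x(b)\|$.
\item[(iii)] Give weight $1$ to the inputs and weight $(R+1)^p$ to the other
gates. If $G$ is the amplitude, then $G\le\clm\cS\le p(G+1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $-\bar c=\sum_t\lambda_ta_t$, where $\lambda$ is either nonnegative or
supported on a transversal. Put $\mu_j:=\omega_j\sum_{t\in T_j}\lambda_t$. In
both cases the $j$th equation gives
\[
|\mu_j-\bar c_j|\le R\sum_{i>j}|\mu_i|.
\]
Since $\sum_{i>j}\bar c_i\le\bar c_j/(4R)$, backward induction yields
$|\mu_j-\bar c_j|\le\bar c_j/2$. In particular $\mu_j>0$ for all $j$.

It follows that the support of every multiplier meets each $T_j$. Also, the
matrix of a transversal is triangular and nonsingular, so every transversal
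carries a multiplier that is positive on it.

The point $x(b)$ is feasible, and its active set contains a transversal. Hence
it is the unique solution. Taking $b=(-1,\dots,-1)$ gives a Slater point for
$\bar b$, which completes (i).

The mapping $x(\cdot)$ is continuous, positively homogeneous and piecewise
linear, with pieces $b\mapsto A_D^{-1}b_D$, $D\in\mathcal T$. Together with
Theorem~\ref{Th known}(i), this gives (ii).

For (iii), let $\|b\|_\infty\le1$ and compare $x(b)$ with the evaluation that
has the same values at the inputs. The error at a gate is at most $(R+1)^{-p}$
plus $R$ times the largest earlier error. So all errors are at most $1$, and
they vanish when $b$ is supported on the inputs. It remains to use
$\|\cdot\|_\infty\le\|\cdot\|\le p\|\cdot\|_\infty$.
\end{proof}

We now build a circuit in which an encoded solution of a label cover instance
is doubled at each layer. When the instance has small value, every transversal
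is contracting instead. The encoding of labels by orthogonal sign vectors goes
back at least to \cite{ABSS}.

\begin{theo}\label{Th NP}
Let $\R^p$ carry the $\ell_\infty$ norm, and fix $0<\varepsilon<1$. Consider
programs that satisfy the N\"urnberger condition, with $m=O(p)$ and
$1\le\|a_t\|_1\le5$ for all $t$. It is NP-hard to distinguish between the
following cases:
\begin{enumerate}
\item[(a)] $C3\le15$, and $\cS_{\bar c}$ is single-valued and $15$-Lipschitz on
$\R^m$;
\item[(b)] $\clm\cS\ge2^{p^{1-\varepsilon}}$.
\end{enumerate}
\end{theo}

\begin{proof}
Take a label cover instance from Theorem~\ref{Th tools}(i), with
$s:=56^{-2}$. After adding unused labels, $q:=|\Sigma_V|$ is a power of two.
Let $\chi_\sigma\in\{-1,1\}^q$, $\sigma\in\Sigma_V$, be pairwise orthogonal,
and put $n:=q|V|$. For $\zeta=(\zeta_v)_{v\in V}\in\R^n$, $u\in U$ and
$\alpha\in\Sigma_U$, define
\[
\varphi_{u,\alpha}(\zeta):=\frac1{q\deg u}\sum_{e=(u,v)\in E}
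\chi_{\pi_e(\alpha)}'\zeta_v,\qquad w_u:=\frac{\deg u}{|E|}.
\]
Then $|\varphi_{u,\alpha}(\zeta)|\le\|\zeta\|_\infty$ and $\sum_uw_u=1$.

The circuit has $n$ inputs, followed by $k$ layers. A layer receives
$\xi\in\R^n$ and passes $\xi^{\mathrm{new}}$ to the next one. Its gates, for
$1\le i,j\le n$, $\varsigma=\pm1$ and $u\in U$, are
\begin{align*}
y^{\pm}_{i,\varsigma,j}&:=\max\{0,\ (\varsigma\xi_i\pm\xi_j)/2\},\\
z_{i,\varsigma,u}&:=\max_{\alpha\in\Sigma_U}
\varphi_{u,\alpha}(y^+_{i,\varsigma}-y^-_{i,\varsigma}),\\
\xi^{\mathrm{new}}_i&:=2\sum_{u\in U}w_u\,(z_{i,1,u}-z_{i,-1,u}),
\end{align*}
where $y^\pm_{i,\varsigma}:=(y^\pm_{i,\varsigma,j})_j\in\R^n$. Form
(\ref{circuit}) with $R=4$ and all weights equal to $1$. Then $m=O(p)$ and
$1\le\|a_t\|_1\le5$.

If a layer has $J$ gates, take $k:=(2J)^{\lceil1/\varepsilon\rceil}$. The
construction takes polynomial time, and $p\le2kJ\le k^{1+\varepsilon}$. Hence
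$k\ge p^{1-\varepsilon}$.

\emph{Suppose that the value is $1$.} Put $\xi^*_v:=\chi_{\sigma_v}$, where
$\sigma_v$ is the label of $v$ in a labeling that satisfies all edges. Let a
layer receive $\theta\xi^*$, with $\theta>0$. Then
$y^+_{i,\varsigma}-y^-_{i,\varsigma}$ equals $\theta\xi^*$ if
$\varsigma=\xi^*_i$, and equals $0$ otherwise. Accordingly,
$z_{i,\varsigma,u}$ is $\theta$ or $0$ for all $u$, and
$\xi^{\mathrm{new}}=2\theta\xi^*$. Take $b$ equal to $-\xi^*$ on the inputs and
to $0$ elsewhere. Lemma~\ref{Lem circuit}(ii) gives $\clm\cS\ge2^k$, so (b)
holds.

\emph{Suppose that the value is at most $s$.} Choose any labels $\alpha_u$,
$u\in U$. Let $\nu_v$ be the distribution of $\pi_e(\alpha_u)$ over the edges
$e=(u,v)$ at $v$, and let $w_v:=\deg v/|E|$. Labeling each $v$ by a most likely
value of $\nu_v$ shows that $\sum_vw_v\|\nu_v\|_\infty\le s$. By orthogonality
and the Cauchy--Schwarz inequality,
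\begin{equation}
\Big|\sum_uw_u\varphi_{u,\alpha_u}(\zeta)\Big|
\le\sum_vw_v\|\nu_v\|_2\,\|\zeta\|_\infty
\le\Big(\sum_vw_v\|\nu_v\|_\infty\Big)^{1/2}\|\zeta\|_\infty
\le\frac{\|\zeta\|_\infty}{56}.
\label{sound}
\end{equation}

Fix a transversal $D$ and let $\|b\|_\infty\le1$. In the vector $A_D^{-1}b_D$,
each gate differs by at most $1$ from the form selected for it by $D$. If a
layer receives $\|\xi\|_\infty\le6$, then its gates $y$ are bounded by $7$ in
absolute value, and its gates $z$ by $15$. Moreover, (\ref{sound}) gives
\[
\|\xi^{\mathrm{new}}\|_\infty\le4\Big(\frac{14}{56}+1\Big)+1=6 .
\]
By induction $C3\le15$, and (a) follows from Lemma~\ref{Lem circuit}(ii).
\end{proof}

\begin{rem}
On these programs, the Lipschitz modulus of $\cS$ and the Hoffman constant of
$\cS_{\bar c}$ lie between $\clm\cS$ and $C3$. So, unless
$\mathrm{P}=\mathrm{NP}$, none of these four numbers can be estimated within a
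factor $2^{p^{1-\varepsilon}}$ in polynomial time. Since they all lie in
$[1,4^p]$, the trivial estimate is close to the best possible.
\end{rem}

The next result uses a weaker hypothesis than SETH to show that the exponent
must grow with the dimension. Encoding a choice by points in convex position is
a familiar device; see \cite{KKW} for norm maximization.

\begin{prop}\label{Prop W1}
Estimating $\clm\cS$ within a factor $2^m$ is $\mathrm{W}[1]$-hard for the
parameter $p$, even under the N\"urnberger condition.
\end{prop}

\begin{proof}
We reduce from the $\mathrm{W}[1]$-hard problem of deciding whether a graph on
$\{1,\dots,n\}$ has a clique of size $k\ge2$ \cite{DF}. Take inputs
$x_0,\dots,x_k$, and put $\sigma_{i,\alpha}:=2\alpha x_i-\alpha^2x_0$ for
$1\le i\le k$ and $1\le\alpha\le n$. Add the gates
\[
y_i:=\max_\alpha\sigma_{i,\alpha},\qquad
z:=\max\,M(\sigma_{i,\alpha}-y_i+\sigma_{j,\gamma}-y_j).
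\]
The last maximum is over $i<j$ and over pairs $\alpha,\gamma$ that are equal or
nonadjacent. Thus $p=2k+2$.

If there is no clique, the indices that attain the $y_i$ include such a pair.
Then $z=0$ in every evaluation, and the amplitude is at most $3n^2$.

If $\alpha_1,\dots,\alpha_k$ is a clique, take $x_0=1/n$ and $x_i=\alpha_i/n$.
Then $\sigma_{i,\alpha}-y_i=-(\alpha-\alpha_i)^2/n$, so $z\le-M/n$. We conclude
by Lemma~\ref{Lem circuit}(iii), with $M:=2^{m+1}np(3n^2+1)$.
\end{proof}

\section{Lower bounds on the cost}

To match Section~3, we must encode about $\log_2m$ Boolean variables in two
real variables for estimation, and in one for exact computation. This leaves
almost no variables for checking the clauses. We therefore pack all the clauses
into one integer by the Chinese remainder theorem. Such packing, followed by
enumeration of the admissible values of the integer, was used by Williams
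\cite{Wil} and Chen \cite{Che} for problems about inner products.

Throughout the section, $r$ and $f$ are fixed and $n$ is large. We consider an
$r$-CNF formula $F$ in $n$ variables, each of which occurs in at most $f$
clauses. We may assume that no clause is empty or repeats a variable. Put
\[
\beta:=\lceil\log_2n\rceil^2,\qquad \mathcal A:=\{0,1,\dots,2^\beta-1\}.
\]
A constant written $2^{\pm n^{O(1)}}$ can be taken to be $2^{\pm n^{C}}$, for
an integer $C$ that depends only on $r$ and $f$.

\subsection{An arithmetic form of satisfiability}

Color the variables greedily with $h:=rf$ colors, so that no clause contains
two variables of the same color \emph{class}. Cut each class into \emph{blocks}
of $\beta$ variables, filling its last block with dummy variables. Number the
blocks $1,\dots,k$, class by class. Then $k=(1+o(1))n/\beta$, and a truth
assignment is a vector $\alpha\in\mathcal A^k$.

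Next cut the blocks of each class into \emph{chains} of $\beta$ consecutive
blocks, the last chain being possibly shorter. There are at most
$k/\beta+h=o(k)$ chains. Let $e_i:=0$ if block $i$ is the first of its chain,
and $e_i:=1$ otherwise.

\begin{lem}\label{Lem arith}
In time $2^{o(n)}$ one can construct positive integers $Q,H_1,\dots,H_k,N$,
with $2^\beta H_i\le N$ and $Q\le N\le2^{\beta^{O(1)}}$, and the following
linear forms:
\begin{itemize}
\item forms $\Pi_{i,\nu}$, for $1\le i\le k$ and $\nu\in\mathcal A$, with
integer coefficients in $[0,Q)$, which involve only $x_0$ and the $x_j$ whose
class precedes that of $i$;
\item a form $\Phi(x)=\sum_{i=1}^k\Phi_ix_i$ with integer coefficients in
$[1,Q]$.
\end{itemize}
They have the following properties. Put
\begin{equation}
\ell_{i,\nu}(x):=\nu H_ix_0+e_iQx_{i-1}+\Pi_{i,\nu}(x),
\label{forms}
\end{equation}
and for $\alpha\in\mathcal A^k$ define $X=X(\alpha)$ by $X_0:=1$ and
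$X_i:=\ell_{i,\alpha_i}(X)$. Then
\begin{enumerate}
\item[(i)] $\alpha_i\le X_i/H_i\le\alpha_i+1/4$ for $1\le i\le k$, and so
$0\le X_i\le N$;
\item[(ii)] $\alpha$ satisfies $F$ if and only if $Q$ divides
$\Phi(X(\alpha))$.
\end{enumerate}
\end{lem}

\begin{proof}
A clause meets at most $r$ blocks, and a block meets at most $f\beta$ clauses.
So we can color the clauses with $rf\beta$ colors in such a way that clauses
meeting a common block have different colors. As colors we use the first
$rf\beta$ primes larger than $fn$. They exceed the number of clauses and are
$O(n)$. Their product $Q$ therefore satisfies $\log Q=O(\beta\log n)$.

We specify the forms modulo each of these primes $q$, coefficient by
coefficient. Suppose that block $i$ meets a clause of color $q$. This clause is
unique. Let $j$ be the last block before $i$ that meets it, with $j:=0$ if
there is none. Require $\Pi_{i,\nu}\equiv x_j$ if $\nu$ falsifies the literal
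of the clause in block $i$. In all other cases require $\Pi_{i,\nu}\equiv0$.
Require also $\Phi_i\equiv1$ if $i$ is the last block of a clause of color $q$,
and $\Phi_i\equiv0$ otherwise.

The Chinese remainder theorem now determines the coefficients in the stated
ranges. The blocks of a clause lie in different classes, so $\Pi_{i,\nu}$
involves only the permitted variables.

Let $\Theta:=4k2^\beta Q$ and $N:=2^\beta\Theta^{h\beta}$. If $i$ is the $l$th
block of a chain in the $\gamma$th class, put
$H_i:=\Theta^{(\gamma-1)\beta+l}$. Put also $H_0:=1$.

The last two summands of (\ref{forms}) contain at most $k$ variables $x_j$.
Each has a coefficient in $[0,Q]$ and satisfies $H_j\le H_i/\Theta$. By
induction $0\le X_j\le2^\beta H_j$, so these summands contribute to $X_i$ a
number between $0$ and $kQ2^\beta H_i/\Theta=H_i/4$. This proves (i).

Since $Q$ divides $H_i$, we have $X_i\equiv\Pi_{i,\alpha_i}(X)$ modulo $Q$.
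Follow the blocks of a clause of color $q$ in order. At its last block, $X_i$
is congruent modulo $q$ to $1$ if the clause is violated, and to $0$ otherwise.
Hence $\Phi(X)$ is congruent modulo $q$ to the number of violated clauses of
color $q$. That number is smaller than $q$, which proves (ii).
\end{proof}

Call an integer $z\in[0,kQN]$ \emph{attained} if $z=\Phi(X(\alpha))$ for some
$\alpha$. Then $F$ is satisfiable if and only if one of the $kN+1=2^{o(n)}$
multiples of $Q$ in this interval is attained. We fix such an integer $z$ in
the next two subsections.

\subsection{Two variables per block}

The following circuit receives only the last number $X_i$ of each chain. It
recovers the others by removing the digits $\alpha_i$ one at a time, in the
spirit of the bit extraction of \cite{BMM}. Two gates suffice both to read a
digit and to apply the linear form that this digit selects.

\begin{lem}\label{Lem two}
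In time $2^{o(n)}$ one can construct a number $\kappa>0$ and a program that
satisfies the N\"urnberger condition, with
\[
p=(2+o(1))n/\beta,\qquad \log_2m=(1+o(1))\beta,\qquad L=m^{O(1)},
\]
such that $\clm\cS>2^m\kappa$ if $z$ is attained, and $\clm\cS\le\kappa$
otherwise.
\end{lem}

\begin{proof}
We define a circuit, together with linear forms $Y_0,\dots,Y_k$ in its gates.
The form $Y_0$ is an input, and so is $Y_i$ when $i$ is the last block of a
chain. Put $\eta:=1/(5(k+1)N)$.

Treat the classes in increasing order, and treat each chain from its last block
to its first. When block $i$ is reached, $Y_i$ and the $Y_j$ of all earlier
classes are already defined. For $\nu\in\mathcal A$ put
\[
\sigma_{i,\nu}:=2\nu Y_i/H_i-\nu^2Y_0,\qquad
\rho_{i,\nu}:=\big(Y_i-\nu H_iY_0-\Pi_{i,\nu}(Y)\big)/Q,
\]
and add the two gates
\[
y_i:=\max_{\nu\in\mathcal A}\sigma_{i,\nu},\qquad
\tilde y_i:=\max_{\nu\in\mathcal A}\,(\sigma_{i,\nu}+\eta\rho_{i,\nu}).
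\]
If $e_i=1$, define $Y_{i-1}:=(\tilde y_i-y_i)/\eta$. This is only an
abbreviation, and uses no gate.

Consider now the homogeneous linear conditions
\begin{equation}
\begin{array}{ll}
0\le Y_i\le NY_0, & 1\le i\le k,\\
2y_i-\sigma_{i,\nu}-\sigma_{i,\nu+1}\ge Y_0/2,\quad & 1\le i\le k,\ 0\le\nu<2^\beta-1,\\
\tilde y_i=y_i, & \text{if }e_i=0,\\
\Phi(Y)=zY_0. &
\end{array}
\label{checks}
\end{equation}
Write them as a family of inequalities $\psi\le0$. Add a single gate $v$, equal
to the maximum of $0$ and all these forms $\psi$.

\emph{Claim: some evaluation has $Y_0=1$ and $v=0$ if and only if $z$ is
attained.}

Suppose that $Y_0=1$ and that (\ref{checks}) holds. Let $\alpha_i$ attain the
maximum in $y_i$. The second line of (\ref{checks}) gives
$\sigma_{i,\nu}\le y_i-1/2$ for the neighbors $\nu$ of $\alpha_i$ in
$\mathcal A$. Since $\sigma_{i,\nu}$ is concave in $\nu$, the same holds for
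all $\nu\ne\alpha_i$. The first line of (\ref{checks}) gives
$|\rho_{i,\nu}|\le(k+1)N$, that is, $\eta|\rho_{i,\nu}|\le1/5$. Hence
$\alpha_i$ also attains the maximum in $\tilde y_i$, and
\begin{equation}
(\tilde y_i-y_i)/\eta=\rho_{i,\alpha_i}.
\label{decode}
\end{equation}
The left-hand side equals $e_iY_{i-1}$, by the definition of $Y_{i-1}$ or by
the third line of (\ref{checks}). Thus $Y_i=\ell_{i,\alpha_i}(Y)$ for all $i$,
which means that $Y=X(\alpha)$. By the last line of (\ref{checks}), $z$ is
attained.

Conversely, let $z=\Phi(X(\alpha))$, and give each input $Y_i$ the value
$X_i=X_i(\alpha)$. Suppose that the forms $Y_j$ available when block $i$ is
reached have the values $X_j$. By Lemma~\ref{Lem arith}(i), $\alpha_i$
maximizes $\sigma_{i,\nu}$ with a margin of at least $1/2$, and again
$\eta|\rho_{i,\nu}|\le1/5$. So (\ref{decode}) holds, with right-hand side
$e_iX_{i-1}$. By induction $Y=X$, and all the conditions (\ref{checks}) hold.
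This proves the claim.

The circuit built so far has at most $n$ gates, and its coefficients have
$n^{O(1)}$ bits. Its amplitude is therefore at most $B=2^{n^{O(1)}}$. Its
evaluations with $Y_0=1$ form a finite union of polyhedra, one for each choice
of the maximizing forms. On each nonempty polyhedron the minimum of $v$ is the
value of a linear program. By Cramer's rule, this value is either $0$ or at
least $\varepsilon_0=2^{-n^{O(1)}}$.

Add the last gate
\[
\max\{0,\ M(\varepsilon_0Y_0-v)\},
\]
and form (\ref{circuit}) with the weights of Lemma~\ref{Lem circuit}(iii).

If $z$ is not attained, then $v\ge\varepsilon_0Y_0$ in every evaluation. This
follows from homogeneity when $Y_0>0$, and is trivial otherwise. So the last
gate always vanishes, and $\clm\cS\le\kappa:=p(B+1)$.

If $z$ is attained, divide the evaluation found in the claim by $N$. Its inputs
then lie in $[0,1]$, whence $\clm\cS\ge M\varepsilon_0/N$. The numbers $p$ and
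$m$ do not depend on $M$, and we take $M:=2^{m+1}\kappa N/\varepsilon_0$.

There are $2k+o(k)$ gates, and $2^\beta\le m=O(k2^\beta)$. All the data have
$m^{O(1)}$ bits.
\end{proof}

\subsection{One variable per block}

The second construction does not use (\ref{circuit}). Its program has a
multiplier with fewer than $p$ positive entries exactly when $z$ is attained,
and this degeneracy raises the modulus by a small relative amount.

\begin{lem}\label{Lem one}
In time $2^{o(n)}$ one can construct a number $\kappa$ and a program with a
Slater point and a unique solution, with
\[
p=k+3,\qquad m=k2^\beta+4,\qquad L=m^{O(1)},
\]
for which the following are equivalent: $z$ is attained; $\clm\cS>\kappa$; the
N\"urnberger condition fails.
\end{lem}

\begin{proof}
We start with the variables $u=(x,\tau)$, where $x=(x_0,\dots,x_k)$, and the
program
\begin{equation}
\begin{array}{lll}
\text{minimize} & \bar c'u:=\Phi(x)-zx_0+\Lambda\tau &\\
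\text{subject to} & \ell_{i,\nu}(x)-x_i-\tau\le b_{i,\nu}, & 1\le i\le k,\ \nu\in\mathcal A,\\
& \varsigma x_0-\tau\le b_\varsigma, & \varsigma\in\{-1,0,1\}.
\end{array}
\label{exactLP}
\end{equation}
The nominal right-hand side and the nominal point are zero, and $\Lambda$ is
chosen below. The point $\hat u:=(0,1)$ satisfies $a_t'\hat u=-1$ for all $t$,
so it is a Slater point.

\emph{Multipliers.} Let $[\ell]_i$ be the coefficient of $x_i$ in a form
$\ell$. The equations for a multiplier are
\begin{gather}
\mu_i:=\sum_\nu\lambda_{i,\nu}
=\Phi_i+\sum_{j>i}\sum_\nu\lambda_{j,\nu}[\ell_{j,\nu}]_i,
\qquad1\le i\le k,\label{mult1}\\
\lambda_{-1}-\lambda_1=\Delta:=\sum_{j,\nu}\lambda_{j,\nu}[\ell_{j,\nu}]_0-z,
\qquad
\lambda_{-1}+\lambda_0+\lambda_1=\Lambda-\sum_i\mu_i.\label{mult2}
\end{gather}
The nonnegative solutions of (\ref{mult1}) are obtained backward from $i=k$, by
distributing each $\mu_i$ arbitrarily over $\mathcal A$. They all satisfy
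$1\le\mu_i\le2^{n^{O(1)}}$. Choose $\Lambda=2^{n^{O(1)}}$ larger than
$\sum_i\mu_i+|\Delta|$ for all of them. Then each of them extends to a
multiplier, and some multiplier has only positive entries. Since the rows of
(\ref{exactLP}) have rank $k+2$, the origin is the unique solution.

Suppose that $\lambda_{i,\nu}=0$ whenever $\nu\ne\alpha_i$. By (\ref{mult1}),
the linear form $\Phi(x)-zx_0+\sum_i\mu_i(\ell_{i,\alpha_i}(x)-x_i)$ equals
$\Delta x_0$. Evaluating it at $X(\alpha)$ gives
\begin{equation}
\Delta=\Phi(X(\alpha))-z.
\label{Delta}
\end{equation}

\emph{The case where $z$ is attained.} Let $z=\Phi(X(\alpha))$. By
(\ref{Delta}) there is a multiplier supported on the $k+1$ indices
$(i,\alpha_i)$, $1\le i\le k$, and $\varsigma=0$. So the N\"urnberger condition
fails. The point $u^*:=(X(\alpha)/N,1)$ satisfies $a_t'u^*=-1$ at these
indices. It satisfies $a_t'u^*\le0$ for all $t$, by Lemma~\ref{Lem arith}(i).
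Hence
\begin{equation}
g(u^*)\le1,\qquad\bar c'u^*=\Lambda,\qquad x_0^*=1/N.
\label{yes}
\end{equation}

\emph{The case where $z$ is not attained.} We show that the rows in the support
of any multiplier have rank $k+2$. Let $(x,\tau)$ be orthogonal to these rows.
By the choice of $\Lambda$,
\[
\lambda_{-1}+\lambda_0+\lambda_1>|\lambda_{-1}-\lambda_1|.
\]
So either two of these three entries are positive, or only $\lambda_0$ is. In
both cases $\tau=0$. It follows that $x=x_0X(\alpha)$ for every $\alpha$ such
that $\lambda_{i,\alpha_i}>0$ for all $i$. Such an $\alpha$ exists, because
each $\mu_i$ is positive.

In the first case $x_0=0$ at once. In the second case $\Delta=0$, so by
(\ref{Delta}) some block $i$ has two indices in the support. By
Lemma~\ref{Lem arith}(i) they give different values of $X_i$, and again
$x_0=0$. Thus $(x,\tau)=0$.

Consequently the N\"urnberger condition holds, and every $D\in\mathcal K$ is a
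basis whose multiplier $\lambda$ is positive on $D$. By Cramer's rule there is
$\varepsilon_1=2^{-n^{O(1)}}$ such that, for all such $D$,
\[
\sum_{t\in D}\lambda_t|a_t'w|\ge\varepsilon_1\|w\|_\infty
\qquad\text{for all }w\in\R^{k+2}.
\]
Let $g(u)\le1$, and take $D\in\mathcal K$ with $|a_t'u|\le1$ on $D$. Since
$\sum_t\lambda_t=\Lambda$, for both choices of sign we have
\[
\Lambda\mp\bar c'u=\sum_{t\in D}\lambda_t(1\pm a_t'u)
=\sum_{t\in D}\lambda_t|a_t'(u\mp\hat u)|
\ge\varepsilon_1\|u\mp\hat u\|_\infty .
\]
Therefore
\begin{equation}
|\bar c'u|+\varepsilon_1|x_0|\le\Lambda
\quad\text{and}\quad
\|u\|_\infty\le1+\Lambda/\varepsilon_1
\qquad\text{whenever }g(u)\le1.
\label{no}
\end{equation}

\emph{The last variable.} Put $\psi(u):=M(\bar c'u+\varepsilon_1x_0)$. Add to
(\ref{exactLP}) a variable $\zeta$ and the constraint $\psi(u)-\zeta\le b_*$,
with $\bar b_*=0$, and add $\zeta-\psi(u)$ to the objective. The multipliers of
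the new program are the old ones extended by $\lambda_*=1$. The Slater
condition and uniqueness persist, and the N\"urnberger condition holds exactly
when it did before. By (\ref{g}) and Lemma~\ref{Lem formula}, the new program
has
\[
\clm\cS=\max\{\|(u,\zeta)\|\mid g(u)\le1,\ |\zeta-\psi(u)|\le1\},
\]
where $g$ still refers to (\ref{exactLP}).

If $z$ is not attained, (\ref{no}) gives
$\clm\cS\le\kappa:=M\Lambda+1+p(1+\Lambda/\varepsilon_1)$. If $z$ is attained,
(\ref{yes}) gives $\clm\cS\ge M\Lambda+M\varepsilon_1/N$. This exceeds $\kappa$
for a suitable $M=2^{n^{O(1)}}$.
\end{proof}

\subsection{Optimality of the two exponents}

\begin{theo}\label{Th SETH}
Assume SETH, and let $0<\delta<1/2$. For each of the norms $\ell_1$, $\ell_2$,
$\ell_\infty$ the following hold.
\begin{enumerate}
\item[(i)] No algorithm estimates $\clm\cS$ within a factor $2^m$ in time
$p^{O(p)}m^{(1/2-\delta)p}L^{O(1)}$, even under the N\"urnberger condition.
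\item[(ii)] No algorithm computes $\clm\cS$ in time
$p^{O(p)}m^{(1-\delta)p}L^{O(1)}$, even for programs with a Slater point and a
unique solution. The same is true of deciding whether $\cS$ has the Aubin
property.
\end{enumerate}
\end{theo}

\begin{proof}
The programs of Lemmas~\ref{Lem two} and~\ref{Lem one} satisfy
$p\log p=O(n/\log n)$ and $\log L=O(\beta)$. Hence
$p^{O(p)}L^{O(1)}=2^{o(n)}$. Moreover, $m^p=2^{(2+o(1))n}$ in
Lemma~\ref{Lem two}, and $m^p=2^{(1+o(1))n}$ in Lemma~\ref{Lem one}.

Any of the algorithms in the statement would therefore decide whether $z$ is
attained in time $2^{(1-\delta+o(1))n}$. For the Aubin property we use
Theorem~\ref{Th known}(iii). Trying the $2^{o(n)}$ multiples of $Q$ would
decide $F$ within the same bound.

Now apply Theorem~\ref{Th tools}(ii) with $\eta:=\delta/2$. For every $r$,
satisfiability of $r$-CNF formulae could then be decided in time
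$O(2^{(1-\delta/3)n})$, contrary to SETH.
\end{proof}

\section{Illustrative examples}

\begin{exa}[The rays in Theorem~\ref{Th scheme}]
We use the data of \cite[Example 2]{CKLPT}. The norm is Euclidean, $\bar b=0$,
$\bar x=0$, $\bar c=(1,1/3)'$, and
\[
a_1=(-1,0)',\quad a_2=(-1,-1/2)',\quad a_3=(-1,-1)',\quad a_4=(-1,1)'.
\]
It is shown there that $\clm\cS=\sqrt5$ and $C3=\sqrt{17}$. The cone $C$ has
three extreme rays. Scaled so that $g=1$, they give
\[
v_0=(-1,0)',\qquad v_1=(1,-1)',\qquad v_2=(2/3,2/3)',
\]
with $\tau_0=1$ and $\tau_1=\tau_2=0$. The constant of Remark~\ref{Rem rays} is
$\kappa_0=\sqrt2$. The modulus is attained at $v_0+2v_1=(1,-2)'$, where $g=1$.
So the algorithm returns the exact value here, and the bound $\mu_i\le2$ in its
proof cannot be improved.
\end{exa}

\begin{exa}[Optimal bases that do not affect the modulus]
Take the $\ell_\infty$ norm and $M\ge1$. Consider the circuit with input $x_1$
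and gates
\[
x_2:=\max\{x_1,-x_1\},\qquad x_3:=\max\{x_1,-x_1\},\qquad x_4:=M(x_2-x_3),
\]
with weights $1,M,M,1$. For $\|b\|_\infty\le1$, the solution $x(b)$ satisfies
$|x_2-x_3|\le2/M$, and Lemma~\ref{Lem circuit}(ii) gives $\clm\cS=3$. A
transversal may select opposite signs at the two middle gates, so $C3=2M+3$.

Thus $C3$ does not estimate the modulus within any factor that depends only on
$p$ and $m$. This is also why the proof of Theorem~\ref{Th NP} has to bound
every transversal, and not only the evaluations of the circuit.
\end{exa}

\section{Concluding remarks}

Ignoring factors $p^{O(p)}L^{O(1)}$, the results for finitely constrained
programs are as follows.
\begin{itemize}
\item The exact modulus can be found in time $m^p$, and under SETH not in time
$m^{(1-\delta)p}$. In this sense, enumerating index sets of size $p$ as in
\cite{CKLPT} is optimal.
\item For fixed $\varepsilon>0$, an estimate within any factor between
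$1+\varepsilon$ and $2^m$ can be found in time $m^{\lfloor p/2\rfloor}$, and
under SETH not in time $m^{(1/2-\delta)p}$.
\end{itemize}
A finite set is a compact Hausdorff space, so the lower bounds also apply to
methods for the semi-infinite model of \cite{CKLPT} that accept explicitly
listed constraints. The algorithms of Section~3 are for finite $T$ only.

\begin{rem}
Large gaps such as that of Theorem~\ref{Th NP} require multipliers of very
different sizes. Assume the Slater condition and uniqueness. Let $\bar\lambda$
be the largest $\ell_1$ norm of a multiplier, let $\lambda_t^{\max}>0$ be the
largest value of its $t$th entry, and put
$\theta:=\bar\lambda/\min_{t\in I}\lambda_t^{\max}$.

If $g(u)\le1$, then $\bar c'u\le\bar\lambda$, as in the level set approach of
\cite[Section 5.1]{CKLPT}. Hence $\sum_t\lambda_t(1-a_t'u)\le2\bar\lambda$ for
every multiplier, and so $\|A_Iu\|_\infty\le2\theta$. Conversely,
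$\|A_Iu\|_\infty\le1$ implies $g(u)\le1$. It follows that
$\max\{\|u\|\mid\|A_Iu\|_\infty\le1\}$ estimates $\clm\cS$ within a factor
$2\theta$. For the $\ell_\infty$ norm, both this number and $\theta$ are
computable in polynomial time.
\end{rem}

Finally, the dimension grows in the reductions of Section~5, where $\log m$ is
of order $(\log p)^2$. Theorem~\ref{Th SETH} therefore determines the leading
coefficients of the two exponents, but not the best exponent in each fixed
dimension. We leave that question open, as well as the optimal exponent for
estimating $C3$.

\end{document}
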